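# Restarting with the Iterate in the Basis Deflates by the Unknown Solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

The solvers SASLU (Galerkin) and SASMIN (minimal residual) of Sadkane and Sidje restart by keeping the current iterate as a basis vector. We ask what this gains over the usual restart, for one or several right-hand sides, in exact arithmetic. For symmetric positive definite matrices, every start and every restart length, we bound the number of SASLU cycles by an explicit delay plus a term governed by the matrix deflated by the unknown solution. Both leading constants are optimal. As a consequence, an isolated eigenvalue $t\to0$ whose eigenvector is not orthogonal to the right-hand side costs $O(\log(1/t))$ cycles. Restarted conjugate gradients from zero need at least order $1/t$, unless their first Krylov space contains that eigenvector. Barring breakdown, a logarithmic bound persists for long enough cycles when the matrix is unsymmetric and positive definite only on the orthogonal complement of the right-hand sides. For SASMIN with a positive definite symmetric part, we reduce the field-of-values dependence on an isolated small eigenvalue of that part to a square root, and show that this is attained.

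**Key words.** Krylov subspaces, restarting, deflation, block methods, nearly singular systems.

# 1 Introduction

We are concerned with the system

$$AX=F, \tag{1}$$

where $A\in\mathbf R^{n\times n}$ is nonsingular and $F\in\mathbf R^{n\times p}$ has rank $p<n$. Krylov methods without restart cope well with a few small eigenvalues. An isolated one enters the cost of conjugate gradients (CG) only logarithmically [1], and block CG discounts several extreme eigenvalues at once [12, 3]. Restarting generally destroys this property. The standard remedy is to supply a deflation space [11], or to compute approximate eigenvectors and carry them from cycle to cycle [10].

Sadkane and Sidje [13] restart their algorithms SASLU and SASMIN in an unusual way. The iterate becomes the first vector of the new basis, so the next cycle may rescale it. Their analysis draws no gain in rate from this choice. They also report, without analysis, that a block version accelerates as the blocks grow. We ask: *what does keeping the iterate in the basis gain?*

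The closest earlier results that we know concern $p=1$. Optimal rescaling of an initial guess is known as the Hegedüs trick [8]. For symmetric positive definite $A$, gradient steps combined with rescaling appear in the theory of batch normalization, with prescribed step lengths. Kohler et al. [7] prove a global rate governed by the full condition number of $A$. Cai, Li and Shen [2] show that, close to the solution, the rate is governed by $A$ deflated by the solution. That local observation is theirs. It leaves open how long the faster regime takes to arrive, which decides whether a small eigenvalue is harmful.

We give global bounds. For symmetric positive definite $A$, Theorem 2.1 bounds the whole run of SASLU for every start, block size and restart length, with optimal leading constants. Theorem 2.2 treats a class of unsymmetric and indefinite matrices. Theorem 3.1 treats SASMIN when the symmetric part is positive definite. Section 4 compares these results with the usual restart and derives a block acceleration for random right-hand sides in the symmetric positive definite case.

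We write $\bar X=A^{-1}F$, $\bar{\mathcal X}=\operatorname{ran}\bar X$, $S=(A+A^T)/2$, $\kappa=\|A\|\|A^{-1}\|$ and

$$\nu=\min\{v^TAv:\ \|v\|=1,\ F^Tv=0\}.$$

Unmarked norms are Euclidean, $[y;z]$ is a stacked vector, $T_s$ is the Chebyshev polynomial, $0<\epsilon<1$, and $\mathcal K_j(C,R)=\operatorname{ran}[R,CR,\dots,C^{j-1}R]$. Arithmetic is exact and the preconditioner is $M=I$. For SASMIN, any nonsingular $M$ is covered by replacing $A$ with $AM^{-1}$. For SASLU, a symmetric positive definite $M$ is covered by passing to $M^{-1/2}AM^{-1/2}$ and $M^{-1/2}F$.

# 2 Algorithm SASLU

For a subspace $\mathcal V$, let $X(\mathcal V)$ be the matrix with columns in $\mathcal V$ whose residual $R(\mathcal V)=F-AX(\mathcal V)$ is orthogonal to $\mathcal V$. A *breakdown* is a singular projected system. None occurs if $S$ is positive definite.

> Choose any subspace $\mathcal Y_0$, possibly $\{0\}$, and an integer $s\ge1$
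> **for** $k=0,1,\dots$
> $\quad\mathcal V=\mathcal Y_k$
> $\quad$**repeat** $s$ times: $\mathcal V=\mathcal V+\operatorname{ran}R(\mathcal V)$
> $\quad\mathcal Y_{k+1}=\operatorname{ran}X(\mathcal V)$
> **endfor**

For $p=1$ this is the algorithm of [13] with maximal basis size $m=s+1$. For $p>1$ it is the natural block version. One expansion of $\mathcal V$ is an *iteration*, and one pass of the outer loop is a *cycle*. We put $X_k=X(\mathcal Y_k)$ and $R_k=R(\mathcal Y_k)$. The restart does not change the iterate, since $X(\mathcal Y_{k+1})=X(\mathcal V)$.

The idea of the analysis is to follow the *reciprocal* of the squared error. Its increments are controlled by a matrix deflated by $\bar{\mathcal X}$, however far the iterate is from $\bar X$.

## 2.1 Three lemmas

If $S$ is positive definite and $Y$ is a basis of $\mathcal Y$, the deflated matrix is

$$A_{\mathcal Y}=A-AY(Y^TAY)^{-1}Y^TA.$$

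Its range lies in $\mathcal Y^\perp$, and for each $v$ there is $u\in\mathcal Y$ such that

$$A_{\mathcal Y}v=A(v-u),\qquad v^TA_{\mathcal Y}v=(v-u)^TA(v-u). \tag{2}$$

When $A$ is symmetric, $u$ is the $A$-orthogonal projection of $v$ onto $\mathcal Y$.

**Lemma 2.1** *If $S$ is positive definite, a cycle started from $\mathcal Y$ ends with the space $\mathcal Y+\mathcal K_s(A_{\mathcal Y},R)$, where $R=R(\mathcal Y)$.*

**Proof.** Put $C=A_{\mathcal Y}$ and $\mathcal K_j=\mathcal K_j(C,R)\subset\mathcal Y^\perp$, with $\mathcal K_0=\{0\}$. Suppose that the space after $j$ iterations is $\mathcal Y+\mathcal K_j$, as it is for $j=1$. By (2), its residual is $R-CU$, where $U$ has columns in $\mathcal K_j$ and $R-CU\perp\mathcal K_j$.

If $\mathcal K_{j-1}+\operatorname{ran}U$ were smaller than $\mathcal K_j$, some nonzero $v\in\mathcal K_j$ would be orthogonal to $C\mathcal K_{j-1}$ and to $CU$. Then $v^TR=v^TCU=0$, so $v\perp\mathcal K_j$, a contradiction. Hence $\mathcal K_{j+1}=\mathcal K_j+\operatorname{ran}CU=\mathcal K_j+\operatorname{ran}(R-CU)$. □

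The next lemma serves both algorithms. Suppose that $X=X(\mathcal V)$ is the $G$-orthogonal projection of $\bar X$ onto $\mathcal V$, for a symmetric positive definite $G$. We say that $X$ has *accuracy* $\epsilon$ if

$$\|(\bar X-X)g\|_G\le\epsilon\|\bar Xg\|_G\quad\text{for all }g\in\mathbf R^p.$$

Put $E=(\bar X-X)^TG(\bar X-X)$ and $E_*=\bar X^TG\bar X$. For a fixed unit vector $y\in\mathbf R^p$ define

$$\gamma(\mathcal V)=\min\{\|e\|_G^2:\ e\perp_G\mathcal V,\ \bar X^TGe=y\}, \tag{3}$$

with value $+\infty$ if the set is empty. Clearly $\gamma$ does not decrease when $\mathcal V$ grows. Part (a) below shows that $\gamma=y^TE^{-1}y$ when $E$ is invertible.

**Lemma 2.2**

*(a) $\gamma(\mathcal V)$ is finite if and only if $y=Eg$ for some $g$. The minimizer is then $e=(\bar X-X)g$. In particular, a restart does not change $\gamma$.*

*(b) If $\gamma(\mathcal V)\ge\epsilon^{-2}y^TE_*^{-1}y$ for every unit $y$, then $X$ has accuracy $\epsilon$.*

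*(c) Let $\mathcal Y\subset\mathcal V$ and $\gamma(\mathcal V)<\infty$, and let $e,e'$ be the minimizers for $\mathcal Y,\mathcal V$. For all $v\in\mathcal V$ and $u\in\mathcal Y+\bar{\mathcal X}$,*

$$\gamma(\mathcal V)-\gamma(\mathcal Y)=\|e-e'\|_G^2\ \ge\ 2e^TGv-\|v-u\|_G^2. \tag{4}$$

**Proof.** (a) For $e\perp_G\mathcal V$, the second constraint in (3) reads $(\bar X-X)^TGe=y$. If this equation is solvable, its solution of least $G$-norm lies in $\operatorname{ran}(\bar X-X)$, so it also satisfies the first constraint.

(b) Let $Eg=\mu E_*g$ with $\mu>0$, scaled so that $y=Eg$ is a unit vector. Then $\gamma=\mu g^TE_*g$ and $y^TE_*^{-1}y=\mu^2g^TE_*g$. Hence $\mu\le\epsilon^2$.

(c) The constraints make $e-e'$ $G$-orthogonal to $\mathcal Y+\bar{\mathcal X}$. This space contains $e$, which gives the equality. Moreover $(e-e')^TG(v-u)=e^TGv$. Expanding $\|(e-e')-(v-u)\|_G^2\ge0$ gives the inequality. □

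The freedom to take $u\in\bar{\mathcal X}$ in (4) is the deflation by the unknown solution. The last lemma turns bounds on increments into a count of steps.

**Lemma 2.3** *Let $\Psi>0$ be continuous on $[h_-,h_+]$, nonincreasing on $[h_-,h_\circ]$ and nondecreasing on $[h_\circ,h_+]$. Let $h_k\in[h_-,\infty]$ be nondecreasing, with $h_{k+1}\ge h_k+\Psi(h_k)$ whenever $h_{k+1}<h_+$. Then $h_k\ge h_+$ for all*

$$k\ge J:=\int_{h_-}^{h_+}\frac{dh}{\Psi(h)}+\log\frac{\Psi(h_+)}{\Psi(h_\circ)}.$$

**Proof.** The function $\Theta(h)=\int_{h_-}^h dt/\Psi(t)+\log\Psi(\max(h,h_\circ))$ is strictly increasing, with total increase $J$. Consider a step from $h$ to $h'<h_+$, and let $\rho=\max_{[h,h']}\Psi/\Psi(h)\ge1$. The integral grows by at least $1/\rho$. If $\rho>1$, the maximum is attained at $h'>h_\circ$, so the logarithm grows by at least $\log\rho$. Since $1/\rho+\log\rho\ge1$, the inequality $h_k<h_+$ implies $k<J$. □

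## 2.2 Convergence analysis

In this subsection $A$ is symmetric positive definite and $G=A$. Multiplying $F$ on the right by a nonsingular matrix changes neither the spaces nor the accuracy. We may therefore choose orthonormal coordinates in which

$$\bar X=\begin{bmatrix}I\\0\end{bmatrix},\qquad A^{-1}=\begin{bmatrix}P&Q^T\\Q&D\end{bmatrix},\qquad A_{\bar{\mathcal X}}=\begin{bmatrix}0&0\\0&D^{-1}\end{bmatrix}.$$

The last identity is the Schur complement formula. Define

$$\kappa_1=\|D^{-1}\|\,\|Q\|,\qquad \kappa_2=\|D^{-1}\|\,\|D\|.$$

Thus $\kappa_2$ is the condition number that deflated CG would enjoy if the solution were supplied as its deflation space. Neither number involves $P$, which can be arbitrarily large.

**Theorem 2.1** *Let $A$ be symmetric positive definite. For every $p$, $s$ and $\mathcal Y_0$, the SASLU iterate $X_k$ has accuracy $\epsilon$ as soon as*

$$k\ \ge\ \frac{\pi\kappa_1}{2s^2}+\Big(2+\frac{\kappa_2}{2s^2}\Big)\log\frac{(3\kappa)^4}{\epsilon}. \tag{5}$$

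**Proof.** Put $q=\|Q\|$, $d=\|D\|$, $\beta=\|D^{-1}\|$ and $\omega=4s^2/\beta$. Fix a unit vector $y$. Consider a cycle from $\mathcal Y$ to $\mathcal V$ with $\gamma(\mathcal V)<\infty$, and let $\Delta=\gamma(\mathcal V)-\gamma(\mathcal Y)$.

Let $e$ be the minimizer for $\mathcal Y$ and $R=R(\mathcal Y)$. The vector $r=Ae$ lies in $\operatorname{ran}R$ and has the form $[y;z]$. Put

$$w=Qy+Dz,\qquad a=z^TDz,\qquad h=\gamma(\mathcal Y)-y^TPy.$$

Since $\gamma(\mathcal Y)=r^TA^{-1}r$, we have

$$h=2z^TQy+a=2z^Tw-a. \tag{6}$$

*A polynomial bound for $\Delta$.* Let $B=A_{\mathcal Y+\bar{\mathcal X}}$. By (2), $0\preceq B\preceq A_{\bar{\mathcal X}}\preceq\beta I$. The space $\mathcal Y+\bar{\mathcal X}$ is the $A$-orthogonal sum of $\mathcal Y$ and $\operatorname{ran}(\bar X-X(\mathcal Y))$. Hence $A_{\mathcal Y}-B$ has its range in $\operatorname{ran}R$, and Lemma 2.1 gives

$$\mathcal V=\mathcal Y+\mathcal K_s(B,R). \tag{7}$$

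Let $\varphi(t)=1-t\phi(t)$ be a polynomial of degree at most $s$. In (4), take $v=\phi(B)r$ and the best $u$. This gives

$$\Delta\ge2r^Tv-v^TBv=r^T\psi(B)r,\qquad \psi(t)=\frac{1-\varphi(t)^2}{t}.$$

*Two choices of $\varphi$.* First take $\varphi(t)=T_s(1-2t/\beta)$. Then $\psi\ge0$ on $[0,\beta]$ and $\psi(0)=\omega$. The kernel of $B$ contains $\bar{\mathcal X}$ and $e$, whose second block is $w$. It therefore contains the orthogonal vectors $[y;0]$ and $[0;w]$. Projecting $r$ onto them shows that we can write

$$\Delta=\omega(1+\xi^2),\qquad \xi\ge0,\qquad |z^Tw|\le\xi\|w\|\le\xi\big(q+\sqrt{da}\big). \tag{8}$$

Next take the Chebyshev polynomial of the fourth kind, scaled so that

$$\varphi(\beta\sin^2\vartheta)=\frac{\sin((2s+1)\vartheta)}{(2s+1)\sin\vartheta}.$$

Lottes [9, §3.1 and Appendix A] proves that $t\varphi^2\le\frac{3\beta}{4s(s+1)}(1-\varphi^2)$ on $[0,\beta]$. Hence $\psi(t)\ge(t+3/\omega)^{-1}$. Inversion reverses the order $\preceq$, so

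$$\Delta\ge r^T\Big(A_{\bar{\mathcal X}}+\frac3\omega I\Big)^{-1}r\ge\frac{a}{1+3d/\omega}.$$

In other words, $a\le(\omega+3d)(1+\xi^2)$. Combining this with (6), (8) and $2\xi\sqrt{da}\le d\xi^2+a$ gives

$$-2q\xi-d'(1+\xi^2)\ \le\ h\ \le\ 2q\xi+d\xi^2,\qquad d'=2\omega+7d. \tag{9}$$

*Counting the cycles.* Let $\xi(h)$ be the least $\xi\ge0$ satisfying (9), and put $\Psi(h)=\omega(1+\xi(h)^2)$. We have shown that $\Delta\ge\Psi(h)$. Apply Lemma 2.3 with

$$h_-=-\|A^{-1}\|,\qquad h_\circ=0,\qquad h_+=\epsilon^{-2}\|A^{-1}\|.$$

We always have $h\ge h_-$. By Lemma 2.2(b), it suffices to reach $h_+$ for every $y$.

Note that $\|A^{-1}\|/d\le\kappa$. On $[0,h_+]$, substitute $h=2q\xi+d\xi^2$, so that $\xi^2\le\kappa/\epsilon^2$. This part of the integral, together with the logarithmic term of $J$, is at most

$$\frac{\pi q}{\omega}+\Big(1+\frac d\omega\Big)\log\Big(1+\frac\kappa{\epsilon^2}\Big).$$

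On $[-d',0]$ we have $\Psi=\omega$. Below $-d'$, substitute $-h=2q\xi+d'(1+\xi^2)$, so that $1+\xi^2\le\kappa$. The integral over $[h_-,0]$ is thus at most

$$\frac{\pi q}{\omega}+\Big(2+\frac{7d}\omega\Big)(1+\log\kappa).$$

The sum is at most $2\pi q/\omega+(1+d/\omega)\log((3\kappa)^8/\epsilon^2)$, which is the right side of (5). □

The first term of (5) is a delay that a local analysis cannot see. The next result shows that it is real, and that the coefficients $\pi/2$ and $1/2$ cannot be lowered for any $s$. Kronecker products with $I_p$ extend it to every block size.

**Proposition 2.1** *Fix $s\ge1$ and $\delta>0$. There are symmetric positive definite problems with $p=1$, and starting vectors, of each of the following kinds.*

*(a) $\kappa_2$ is fixed, $\kappa_1\to\infty$, $\kappa=O(\kappa_1^2)$, and accuracy $1/2$ requires more than $(\pi/2-\delta)\kappa_1/s^2$ cycles.*

*(b) $\kappa_1=0$, $\kappa=\kappa_2>1$ is prescribed, and every cycle multiplies the $A$-norm of the error by at least $(1-\delta)/T_s\big(\frac{\kappa_2+1}{\kappa_2-1}\big)$.*

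In (b), note that $\log T_s\big(\frac{\kappa_2+1}{\kappa_2-1}\big)\sim2s^2/\kappa_2$ as $\kappa_2\to\infty$.

**Proof.** Take $n=s+2$ and $\bar x=[1;0]$, and index the second block by $0,\dots,s$. Every $z$ can occur at the start of a cycle. Indeed, put $r=[1;z]$ and $\gamma=r^TA^{-1}r$. The vector

$$x=\bar x-A^{-1}r/\gamma=[z^Tw;-w]/\gamma$$

has residual $r/\gamma\perp x$, so we may take $\mathcal Y=\operatorname{span}(x)$.

Let $t_j=\sin^2(j\pi/2s)$ and $c_j=2(-1)^j$, except that $c_0=1$ and $c_s=(-1)^s$. Discrete orthogonality of cosines gives

$$\sum_{j=0}^sc_j\phi(t_j)=0\qquad(\deg\phi<s), \tag{10}$$

and this determines the $c_j$ up to a common factor.

(a) Take $P=2q^2$, $Q=q(1,0,\dots,0)^T$ and $D^{-1}=\operatorname{diag}(1,t_1,\dots,t_s)$, with $\eta=1/q\to0$. Then $\kappa_1=q$, $\kappa_2=1/t_1$, $\|A\|\to2$ and $\|A^{-1}\|\sim2q^2$. The squared relative error is $q^2/(2q^2+h)$.

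By (7), the next vector $[1;z']$ is orthogonal to $[z^T\eta w;-\eta w]$ and to $r,Br,\dots,B^{s-1}r$. These are $s+1$ linear equations for $z'$. The matrix $B$ depends only on $D$ and on the direction of $\eta w=(1,0,\dots,0)^T+\eta Dz$. Hence the coefficients are smooth in $(z,\eta)$ near $\eta=0$.

At $\eta=0$ we have $B=\operatorname{diag}(0,0,t_1,\dots,t_s)$. If $z_1\cdots z_s\ne0$, the equations are nonsingular by the Vandermonde property, and (10) gives

$$z_0'=z_0,\qquad z_jz_j'=c_j(1+z_0^2)\quad(1\le j\le s).$$

The problem is invariant under sign changes of $z_1,\dots,z_s$. We can thus use the variables $z_0$ and $\theta_j=\log\big(z_j^2/(|c_j|(1+z_0^2))\big)$. Fix $\tau>0$ with $\arctan\tau>\pi/2-\delta$. On the compact set $|z_0|\le\tau+1$, $\|\theta\|\le1$, a cycle has the form

$$z_0'=z_0+O(\eta),\qquad \theta'=-\theta+\eta\Phi(z_0,\theta,\eta),$$

with $\Phi$ smooth. Two consecutive cycles therefore give $\|\theta''-\theta\|=O(\eta\|\theta\|+\eta^2)$.

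Start from $z_0=-\tau$, $\theta=0$. By the discrete Gronwall inequality, $\theta=O(\eta)$ during the first $2/\eta$ cycles, as long as the orbit stays in the compact set. By the equality in (4),

$$h'-h=(z'-z)^TD(z'-z)=4(1+z_0^2)\sum_{j\text{ odd}}\frac{|c_j|}{t_j}+O(\eta).$$

The sum equals $\sum_{i=0}^{s-1}\sin^{-2}((2i+1)\pi/2s)=s^2$. By (6), $\eta h/2=z_0+O(\eta)$. It follows that $\arctan(\eta h/2)$ increases by $2s^2\eta+O(\eta^2)$ per cycle.

For $k\le q\arctan(\tau)/s^2$ we obtain $|z_0|\le\tau+O(\eta)$. By induction, the orbit does stay in the compact set when $\eta$ is small. During these cycles $h=O(q)$, so the squared relative error is $1/2+o(1)>1/4$.

(b) Take $P=1$, $Q=0$ and $D^{-1}=\operatorname{diag}(\mu+(1-\mu)t_j)_{j=0}^s$, with $\mu=1/\kappa_2$. Let $\hat r=r/\|r\|$. Since $\hat r\perp x$, its first entry is $O(\|x-\bar x\|)$.

By Lemma 2.1, the next residual direction and the error reduction factor extend to smooth functions of $(x,\hat r)$ near any point where $x=\bar x$ and $\hat r\propto[0;z]$ with all $z_j\ne0$. At such a point the cycle is $s$ steps of CG for $D^{-1}$, and (10) gives $z_jz_j'\propto c_j$. Thus $\theta_j=\log(z_j^2/(|c_j|z_0^2))$ satisfies

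$$\theta'=-\theta+O(\|x-\bar x\|)$$

for $\|\theta\|\le1$ and $x$ near $\bar x$.

Start from $z_j=N|c_j|^{1/2}$ with $N$ large. The errors start at $O(1/N)$ and decrease geometrically, at least at the steepest descent rate. Hence $\theta=O(1/N)$ in all cycles.

At $x=\bar x$, $\theta=0$, consider the Chebyshev polynomial of $[\mu,1]$ normalized to be $1$ at $0$. Its values at the nodes are $(-1)^j/T_s(\frac{1+\mu}{1-\mu})$. By (10) it satisfies the Galerkin conditions, so the reduction factor there is $1/T_s(\frac{1+\mu}{1-\mu})$. Continuity completes the proof. □

## 2.3 Unsymmetric and indefinite matrices

The absence of $P$ from $\kappa_1$ and $\kappa_2$ reflects an exact invariance. It is classical in control theory that $\mathcal K_j(A,F)$ is unchanged when a matrix $F\Gamma$ is added to $A$. In SASLU this invariance survives every restart.

**Proposition 2.2** *Let $A=\tilde A+F\Gamma$ with $\Gamma\in\mathbf R^{p\times n}$. Run SASLU on $(A,F)$ and on $(\tilde A,F)$ from the same $\mathcal Y_0$. If neither run breaks down, they generate the same spaces, and $R_k=\tilde R_k(I-\Gamma X_k)$.*

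**Proof.** On a given space $\mathcal V$ we have $F(I-\Gamma X)-\tilde AX=R\perp\mathcal V$. By uniqueness of the Galerkin solution, $X=\tilde X(I-\Gamma X)$ and $R=\tilde R(I-\Gamma X)$. Exchanging the roles of $A$ and $\tilde A$ shows that $\operatorname{ran}X=\operatorname{ran}\tilde X$ and $\operatorname{ran}R=\operatorname{ran}\tilde R$. The algorithm uses only these ranges. □

**Theorem 2.2** *Let $A$ be nonsingular with $\nu>0$, let $F^TF=I$, and suppose that SASLU does not break down.*

*(a) If the compression of $A$ to $(\operatorname{ran}F)^\perp$ is symmetric, SASLU converges for every $s\ge1$.*

*(b) In general, put $\chi=2\|A\|/\nu$. If $s\ge2\chi^2\log(2+2\chi)$, then $\|R_k\|\le\epsilon$ for all $k\ge\log_2\big(8\kappa(1+\chi)/\epsilon\big)$.*

**Proof.** Choose orthonormal coordinates with $F=[I;0]$. By Proposition 2.2 we may replace the first block row of $A$. Put $c=\|\Gamma\|\|A^{-1}\|$. From $X_k=A^{-1}(F-R_k)$ we get $\|R_k\|\le\|\tilde R_k\|(1+c+c\|R_k\|)$. Hence

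$$\|R_k\|\le2(1+c)\|\tilde R_k\|\quad\text{whenever }c\|\tilde R_k\|\le\tfrac12. \tag{11}$$

(a) Use the first block row $[\alpha I,\ A_{21}^T]$ with $\alpha$ large. Then $\tilde A$ is symmetric positive definite, and Theorem 2.1 and (11) apply.

(b) Use the first block row $[\nu I,\ -A_{21}^T]$. Then $v^T\tilde Av\ge\nu\|v\|^2$ for all $v$, $\|\tilde A\|\le2\|A\|=\chi\nu$, and $c\le3\kappa$.

Let $V$ be an orthonormal basis of $\mathcal V$. For every $Z$ with columns in $\mathcal V$,

$$\tilde R(\mathcal V)=\big(I-\tilde AV(V^T\tilde AV)^{-1}V^T\big)(F-\tilde AZ),$$

and the first factor has norm at most $1+\chi$. In particular $\|\tilde R_0\|\le1+\chi$.

We now use the one-step estimate of [4]. For $v\in\mathcal Y^\perp$ and $\alpha=1/(\chi^2\nu)$, (2) gives

$$\|v-\alpha\tilde A_{\mathcal Y}v\|^2\le\|v\|^2-\chi^{-2}\|v-u\|^2\le(1-\chi^{-2})\|v\|^2.$$

By Lemma 2.1, $(I-\alpha\tilde A_{\mathcal Y_k})^s\tilde R_k$ has the form $F-\tilde AZ$ for the final space of the cycle. Therefore

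$$\|\tilde R_{k+1}\|\le(1+\chi)e^{-s/(2\chi^2)}\|\tilde R_k\|\le\tfrac12\|\tilde R_k\|.$$

For the stated $k$ we have $\|\tilde R_k\|\le\epsilon/(8\kappa)$, and (11) concludes. □

**Remark 2.1** *Some condition on $s$ is needed in (b), even when $S$ is positive definite. Take*

$$A=\begin{bmatrix}1&1&0\\0&1&1\\1&0&1\end{bmatrix},\qquad f=\begin{bmatrix}1\\1\\1\end{bmatrix},\qquad S=\tfrac12(I+ff^T).$$

*The residual of each coordinate vector is the next coordinate vector, cyclically. Started from one of them with $s=1$, SASLU runs through the three forever.*

# 3 Algorithm SASMIN

SASMIN uses the loop of Section 2, but each column of $X(\mathcal V)$ minimizes the corresponding residual norm over $\mathcal V$. Thus $G=A^TA$, and accuracy $\epsilon$ means $\|Rg\|\le\epsilon\|Fg\|$ for all $g$.

## 3.1 Convergence

Assume that $S$ is positive definite, and put

$$\lambda=\lambda_{\min}(S),\qquad \Lambda=\max_{v\ne0}\frac{\|Av\|^2}{v^TAv}.$$

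Starke's field-of-values estimate [14] for minimal residual methods gives the factor $(1-\lambda/\Lambda)^{1/2}$ per iteration, hence $(\Lambda/\lambda)\log\epsilon^{-2}$ iterations. Since $\Lambda\le\|A\|^2/\lambda$, it contains the estimate of [4] used in [13, Theorem 3.1]. When $\nu\gg\lambda$, keeping the iterate gives a much smaller count.

**Theorem 3.1** *Let $S$ be positive definite. For every $p$, $s$ and $\mathcal Y_0$, SASMIN has accuracy $\epsilon$ after $i$ iterations as soon as*

$$i\ \ge\ \frac{2\pi\Lambda}{\sqrt{\lambda\nu}}+\Big(1+\frac\Lambda\nu\Big)\log\Big(1+\frac{\nu}{\lambda\epsilon^2}\Big).$$

**Proof.** Normalize $F=[I;0]$, so that $E_*=I$, and fix a unit vector $y$. Consider an iteration after which $\gamma$ is finite, and let $e$ be the minimizer before it. Then $r=Ae=[y;z]$ lies in the range of the residual, and $\gamma=1+h$ with $h=\|z\|^2$. Taking $v=r/\Lambda$ and $u=0$ in (4) shows that $h$ increases by at least $r^TSr/\Lambda$.

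As a function of $z$, let $r^TSr$ attain its minimum $\sigma$ at $z_*$, and put $\zeta_*=\|z_*\|$. Then

$$\sigma\ge\lambda(1+\zeta_*^2),\qquad r^TSr\ge\sigma+\nu\|z-z_*\|^2.$$

Lemma 2.3 therefore applies with

$$\Psi(h)=\frac{\sigma+\nu(\sqrt h-\zeta_*)^2}{\Lambda},\qquad h_-=0,\qquad h_+=\epsilon^{-2},\qquad h_\circ=\min(h_+,\zeta_*^2).$$

Substituting $h=\zeta^2$ gives

$$\int_0^{h_+}\frac{dh}{\Psi}=\Lambda\int_0^{1/\epsilon}\frac{2\zeta_*+2(\zeta-\zeta_*)}{\sigma+\nu(\zeta-\zeta_*)^2}\,d\zeta\le\frac{2\pi\Lambda\zeta_*}{\sqrt{\sigma\nu}}+\frac\Lambda\nu\log\frac{\Psi(h_+)}{\Psi(h_\circ)}.$$

Finally, $\zeta_*/\sqrt\sigma\le1/\sqrt\lambda$ and $\Psi(h_+)/\Psi(h_\circ)\le1+\nu/(\lambda\epsilon^2)$. Lemma 2.2(b) concludes. □

The square root cannot be replaced by a logarithm, even for symmetric matrices.

**Proposition 3.1** *For each $s$ there are symmetric positive definite problems with $p=1$, $\Lambda$ bounded, $\nu$ fixed and $\lambda\to0$, and starting vectors, for which SASMIN needs $\Omega(\lambda^{-1/2})$ cycles to reach accuracy $1/2$.*

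**Proof.** Take $A$ and $f=A\bar x$ from Proposition 2.1(a). Apply SASMIN to the right-hand side $A^{-1/2}f$, starting from $A^{-1/2}\mathcal Y_0$. The residual of $A^{-1/2}x$ is $A^{-1/2}(f-Ax)$, whose norm is $\|\bar x-x\|_A$. This run is thus the image of the SASLU run under $A^{-1/2}$, with the same accuracies, and it takes $\Omega(q)$ cycles. Here $\Lambda=\|A\|\to2$, $\lambda\sim1/(2q^2)$, and $\nu=\min_{u\perp\bar x}\|u\|^2/(u^TA^{-1}u)=t_1$. □

# 4 Comparisons

We first bound the parameters of Theorem 2.1. Let $\Pi$ be the orthogonal projector onto $\bar{\mathcal X}^\perp$.

**Lemma 4.1** *If $A$ is symmetric positive definite, then $\max(\kappa_1,\kappa_2)\le\|A\|\,\|\Pi A^{-1}\|\le\|A\|/\nu$.*

**Proof.** We have $\|D^{-1}\|\le\|A\|$ and $\|[Q,\ D]\|=\|\Pi A^{-1}\|$, which gives the first inequality. Given $b$, choose $g$ so that $u=A^{-1}b-\bar Xg$ satisfies $F^Tu=0$. Then $\nu\|u\|^2\le u^TAu=u^Tb$, so $\|\Pi A^{-1}b\|\le\|u\|\le\|b\|/\nu$. □

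## 4.1 Nearly singular systems: the shortcoming of the usual restart

**Proposition 4.1** *Let $A=A_0+tI$ with $t>0$. Suppose that the symmetric part of $A_0$ is positive semidefinite and has the same kernel $\mathcal N\ne\{0\}$ as $A_0$. Suppose also that no nonzero vector of $\mathcal N$ is orthogonal to $\operatorname{ran}F$. Fix $A_0$, $F$, $s$ and $\epsilon$, and let $t\to0$.*

*(a) SASLU needs $O(\log(1/t))$ cycles to reach relative residual $\epsilon$, provided that $A_0$ is symmetric or that $s$ exceeds a threshold independent of $t$.*

*(b) SASMIN needs $O(t^{-1/2})$ cycles.*

*(c) Suppose that $A_0$ is symmetric and $\mathcal K_s(A_0,F)\cap\mathcal N=\{0\}$. Then block CG, started from zero and restarted in the usual way every $s$ steps, needs $\Omega(1/t)$ cycles to reach accuracy $\epsilon$ in the $A$-norm. SASLU reaches the same accuracy in $O(\log(1/t))$ cycles.*

**Proof.** The number $\nu$ is bounded away from zero, and $\kappa=O(1/t)$. Part (a) and the last claim of (c) follow from Lemma 4.1 and Theorems 2.1 and 2.2(b). In the symmetric case, accuracy $\epsilon/\sqrt\kappa$ in the $A$-norm gives relative residual $\epsilon$.

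Equality of the kernels gives $\|A_0v\|^2\le\Lambda_0v^TA_0v$ for some $\Lambda_0$. Hence $\Lambda\le\Lambda_0+2t$, and (b) follows from Theorem 3.1.

For (c) we use the reciprocity of consecutive cycles, familiar from Forsythe's work [5]. Let $W_k$ be the error of restarted block CG and $E_k=W_k^TAW_k$. The columns of $W_k-W_{k+1}$ lie in $\mathcal K_s(A,R_k)$, and $R_{k+1}\perp\mathcal K_s(A,R_k)$. By symmetry of $A$, also $R_k\perp\mathcal K_s(A,R_{k+1})$. Thus $W_k^TAW_{k+2}=W_k^TAW_{k+1}=E_{k+1}$, and

$$E_k-2E_{k+1}+E_{k+2}=(W_k-W_{k+2})^TA(W_k-W_{k+2})\succeq0.$$

It follows that $E_0-E_k\preceq k(E_0-E_1)$.

If $V$ is a basis of $\mathcal K_s(A_0,F)$, then $E_0-E_1=F^TV(V^TAV)^{-1}V^TF$. This stays bounded, because $V^TA_0V$ is positive definite. On the other hand, $\|E_0\|=\|F^TA^{-1}F\|=\Omega(1/t)$. Hence $E_k\preceq\epsilon^2E_0$ forces $k=\Omega(1/t)$. □

The effect can be checked by hand. Take $A=\operatorname{diag}(t,1,2)$, $f=(1,1,1)^T$, $s=1$ and the zero start. The first entry of the solution is $1/t$. Table 1 shows how the two restarts begin to approach it.

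| | $x_1$ | $x_2$ | $x_3$ | $x_4$ |
|---|---|---|---|---|
| Usual restart | $(1,1,1)$ | $(2,1,0)$ | $(3,1,1)$ | $(4,1,0)$ |
| SASLU | $(1,1,1)$ | $(6,3,0)$ | $(21,3,3)$ | $(166,13,-2)$ |

Table 1. Limits of the first iterates as $t\to0$.

## 4.2 The effect of the block size

For random $F$, the quantity $\|\Pi A^{-1}\|$ is the error of the randomized range finder applied to $A^{-1}$. SASLU benefits from that approximation before $A^{-1}F$ has been computed.

**Proposition 4.2** *Let $A$ be symmetric positive definite, with eigenvalues $\lambda_1\le\dots\le\lambda_n$. Let $2\ell\ge4$ columns of $F$ be independent standard Gaussian vectors, the others being arbitrary. The expected number of SASLU cycles needed for accuracy $\epsilon$ is at most*

$$\Big(3+\frac{\kappa_{(\ell)}}{s^2}\Big)\log\frac{(3\kappa)^4}{\epsilon},\qquad \kappa_{(\ell)}=\frac{3\lambda_n}{\lambda_{\ell+1}}+4\lambda_n\Big(\frac1\ell\sum_{j>\ell}\lambda_j^{-2}\Big)^{1/2}.$$

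**Proof.** Extra columns cannot increase $\|\Pi A^{-1}\|$. Apply [6, Theorem 10.6] to $A^{-1}$, with target rank and oversampling both equal to $\ell$. It states that

$$\mathbf E\,\|\Pi A^{-1}\|\le\Big(1+\sqrt{\frac{\ell}{\ell-1}}\Big)\lambda_{\ell+1}^{-1}+\frac{e\sqrt{2\ell}}{\ell}\Big(\sum_{j>\ell}\lambda_j^{-2}\Big)^{1/2}.$$

By Lemma 4.1, $\kappa_1$ and $\kappa_2$ have expectation at most $\kappa_{(\ell)}$. Round (5) up to an integer, take expectations, and use $\log81>\pi$. □

The $\ell$ smallest eigenvalues now appear only inside the logarithm. For example, take the unscaled seven-point Dirichlet Laplacian on a cubic grid of $n$ points. Its eigenvalue formula gives $(j/n)^{2/3}\le\lambda_j\le12$, hence $\kappa_{(\ell)}\le120(n/\ell)^{2/3}$, whereas $\kappa$ is of order $n^{2/3}$. Up to the logarithm, the bound on the number of cycles falls like $\ell^{-2/3}$ until it becomes constant. This is a proved counterpart, in the symmetric case, of the block acceleration reported in [13].

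# 5 Conclusion

Keeping the iterate in the basis at restart acts as a deflation by the solution, and it requires no eigenvector computation. For symmetric positive definite matrices, we have bounded the whole run of SASLU with optimal leading constants. On the nearly singular symmetric systems of Proposition 4.1, the usual restart of CG needs at least order $1/t$ cycles, SASMIN at most order $t^{-1/2}$, and SASLU at most order $\log(1/t)$.

The two upper bounds extend to the unsymmetric systems of that proposition, for SASLU when the cycles are long enough. We do not claim that the cycle length in Theorem 2.2(b) is optimal. Our rate bounds for SASLU also do not cover unsymmetric preconditioners such as ILU.
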